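\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\begin{center}
{\Large On Poisson approximation for reversible Markov chains}

\bigskip Claude. Autonomous unpublished manuscript

\bigskip\textbf{Abstract}
\end{center}

Let $N$ be the number of visits of a stationary reversible Markov chain, in $n\geq3$ steps, to a set of stationary probability $p$, and let $\lambda=np$. We prove that the total variation distance between the law of $N$ and the Poisson law with mean $\lambda$ is at most $C(\var N-\lambda+4\lambda p)/\max(1,\lambda)$, where $C$ is a universal constant. No mixing, recurrence or spectral gap is assumed, and the order of the bound cannot be improved. We deduce a necessary and sufficient condition for Poisson convergence when $\lambda$ has a finite positive limit. The proof uses an inequality for products along a reversible chain. Under conditions on covariances, this inequality also gives limit theorems for triangular arrays and for kernel estimators of density.

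\section{Introduction and main results}

A cell of a histogram, a kernel estimator at a point and a sample maximum are all governed by the observations that fall in a small set. For dependent data, their limit theory usually rests on two assumptions. A condition on pairs of observations excludes clusters, and a mixing condition makes distant blocks almost independent (Leadbetter, 1974, Chen, 1975, Neumann, 1998). For Markov chains the second assumption is often replaced by regeneration (Erhardsson, 1999, Resnick and Zeber, 2013), by closeness of the transition probabilities to the stationary law (Barbour et al., 1992, Section 8.5, de Bernardini et al., 2018), or by a bound on the relaxation time (Aldous and Brown, 1992, 1993).

Longla, Peligrad and Sang (2015), following Kipnis and Varadhan (1986), studied kernel estimators for reversible chains from the viewpoint that covariances alone should measure the dependence. They proved a central limit theorem for triangular arrays under conditions on the covariances of the variables and of their squares. To apply it they assumed a rate of decay for a pairwise dependence coefficient and a local bound on the density of $(X_0,X_2)$.

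For associated random variables the same viewpoint is justified by two classical inequalities. Newman (1980) bounded by covariances the difference between a joint characteristic function and the product of its marginals. For a sum $N$ of $n$ associated, or more generally positively related, indicators with mean $p$, Barbour, Holst and Janson (1992, Chapter 2) proved that
\begin{equation}
d_{TV}(N,\Po(\lambda))\leq\frac{1-e^{-\lambda}}{\lambda}(\var N-\lambda+2\lambda p),\qquad\lambda=np. \label{BHJ}
\end{equation}
Here $\Po(\lambda)$ is the Poisson law and $d_{TV}$ is the total variation distance between laws. The visits of a reversible chain to a set need not even be positively correlated. In this paper we show that (\ref{BHJ}) nevertheless holds for them, up to constants, and that Newman's inequality has a reversible counterpart.

Throughout, $(X_k)_{k\in\mathbb{Z}}$ is a stationary Markov chain on an arbitrary measurable space, with transition kernel $Q$ and marginal law $\pi$. We assume that it is reversible, that is, the law of $(X_0,X_1)$ is symmetric. For a measurable set $A$ with $\pi(A)>0$ we write
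\[
N_n=\sum_{k=1}^n1_A(X_k),\qquad p=\pi(A),\qquad\lambda=np,\qquad\Delta=\var N_n-\lambda+4\lambda p.
\]
We shall see that $\Delta\geq\lambda p$, or equivalently $\var N_n\geq\lambda(1-3p)$. So for a small set the Poisson variance is essentially the least possible one. Our main result says that when the variance is close to this minimum, the whole law is close to Poisson.

\begin{theorem}
\label{main}There is a universal constant $C$ such that, for every stationary reversible Markov chain, every set $A$ with $\pi(A)>0$ and every $n\geq3$,
\[
d_{TV}(N_n,\Po(\lambda))\leq C\,\frac{\var N_n-\lambda+4\lambda p}{\max(1,\lambda)}.
\]
\end{theorem}

The chain is not assumed to be irreducible or ergodic. In contrast with the general Chen--Stein bound of Arratia et al. (1989), there is no term for the dependence between one indicator and the family of all distant ones. Because of the denominator, the theorem also covers the Gaussian range. Combined with the Berry--Esseen bound for the Poisson law it gives, with another universal constant,
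\begin{equation}
\sup_y|\PP(N_n-\lambda\leq y\sqrt{\lambda})-\Phi(y)|\leq C\Big(\frac{\var N_n}{\lambda}-1+4p+\frac1{\sqrt\lambda}\Big), \label{BE}
\end{equation}
where $\Phi$ is the standard normal distribution function.

When the mean has a finite positive limit, the variance condition is also necessary, provided a negligible part of the set may be discarded.

\begin{theorem}
\label{iff}For each $n$ consider a stationary reversible Markov chain, which may depend on $n$, and a set $A=A_n$ with $n\pi(A_n)\rightarrow\mu\in(0,\infty)$. Then $\liminf\PP(N_n=0)\geq e^{-\mu}$, and the following statements are equivalent.

(a) $\PP(N_n=0)\rightarrow e^{-\mu}$.

(b) $N_n\Rightarrow\Po(\mu)$.

(c) The point process $\{k/n:X_k\in A_n\}$ converges in distribution to a Poisson process on $\mathbb{R}$ with intensity $\mu$.

(d) There are sets $B_n\subset A_n$ such that $n\pi(B_n)\rightarrow\mu$ and $\var\big(\sum_{k=1}^n1_{B_n}(X_k)\big)\rightarrow\mu$.
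\end{theorem}

Let $Y_k=H(X_k)$ be a real function of the chain, and take $A_n=\{H>u_n\}$. Then (a) says that $\PP(\max_{k\leq n}Y_k\leq u_n)$ has the same limit as for independent observations. So, for reversible chains, Leadbetter's sufficient conditions $D(u_n)$ and $D'(u_n)$ can be replaced by the single condition (d), which is necessary and sufficient. The implication from (d) to (b) could also be derived from Poisson limit theorems based on compensators (Freedman, 1974, Brown, 1983). The difficulty in Theorem \ref{main} is to get a bound that is linear in $\Delta$ and has the factor $1/\lambda$ for large $\lambda$.

Assume now that $Y_0$ has a density $f$, and consider the kernel estimator
\[
\hat f_n(x)=\frac1{nb_n}\sum_{k=1}^nK\Big(\frac{x-Y_k}{b_n}\Big).
\]
Let $N_n(x,r)$ be the number of $k\in\{1,\dots,n\}$ with $|Y_k-x|\leq r$. The next result follows from our version of Newman's inequality, Theorem \ref{product} below.

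\begin{corollary}
\label{kde}Let $K$ be a bounded symmetric density, supported by $[-1,1]$ and nonincreasing on $[0,\infty)$. Let $b_n\rightarrow0$ and $nb_n\rightarrow\infty$. Let $x_1,\dots,x_d$ be distinct points at which $f$ is continuous and positive, and assume that for each $j$
\begin{equation}
\limsup_{n\rightarrow\infty}\frac1{nb_n}\sup_{0<r\leq b_n}\big(\var N_n(x_j,r)-\E N_n(x_j,r)\big)\leq0. \label{cond}
\end{equation}
Then
\[
\sqrt{nb_n}\left(\frac{\hat f_n(x_j)-\E\hat f_n(x_j)}{(f(x_j)\int K^2(u)du)^{1/2}},\ 1\leq j\leq d\right)\Rightarrow N(0,I_d).
\]
For $K=\frac12 1_{[-1,1]}$, condition (\ref{cond}) is needed only for $r=b_n$.
\end{corollary}

Thus the estimator with rectangular kernel is asymptotically normal as soon as its asymptotic variance is that of the independent case, and (\ref{BE}) gives a rate. We now comment on the assumptions.

\begin{remark}
\label{sharp}The order of the bound in Theorem \ref{main} is optimal. There is a universal $c>0$ such that, for all $\lambda>0$ and $0<a\leq1/2$, there is a sequence of reversible examples with $np=\lambda$, $\Delta\rightarrow2a\lambda/(1-a)$ and $d_{TV}(N_n,\Po(\lambda))\geq c\Delta/\max(1,\lambda)$ for large $n$. Without reversibility the theorem is false.
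\end{remark}

\begin{remark}
\label{examples}(i) In the setting of Corollary \ref{kde}, condition (\ref{cond}) holds if $(Y_0,Y_2)$ has a density bounded near $(x_j,x_j)$ and $\sum_kk\alpha_k<\infty$, where $\alpha_k$ is the strong mixing coefficient between $Y_0$ and $Y_k$. This is the rate in Remark 3 of Longla et al. (2015).

(ii) Theorem \ref{main} also applies under long memory. Let $(Y_k)$ be a stationary standard Gaussian sequence with covariances $(1+|k|)^{-a}$, $0<a<1$. Let $A_n$ be arbitrary Borel sets whose probabilities $p_n>0$ satisfy $p_n\rightarrow0$ and $n^{1-a}p_n\log(1/p_n)\rightarrow0$. Then $d_{TV}(\sum_{k=1}^n1_{A_n}(Y_k),\Po(np_n))\rightarrow0$.
\end{remark}

We do not treat the case where clusters of visits survive in the limit, and we have not computed the constant $C$.

The symbol $\Rightarrow$ stands for convergence in distribution and $a\vee b$ for $\max(a,b)$. We write $a\ll b$ or $a=O(b)$ when $|a|\leq Cb$. In Sections 2 and 3 the implied constants are universal and $n\geq3$. We use the convention $0^0=1$.

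\section{Technical results}

Functions on the state space are allowed to be complex valued. We write $\|h\|$ and $\|h\|_1$ for the norms of $L_2(\pi)$ and $L_1(\pi)$, and $\ip gh=\int gh\,d\pi$, \emph{without} complex conjugation. By reversibility, $\ip{Qg}h=\ip g{Qh}$. Put $\nabla h=h(X_2)-h(X_0)$ and consider the Dirichlet form of the two-step chain,
\[
\En(g,h)=\ip g{h-Q^2h}=\tfrac12\E(\nabla g\nabla h),\qquad\En(h)=\En(h,\bar h)=\|h\|^2-\|Qh\|^2.
\]
Then $\En(\cdot)^{1/2}$ is a seminorm. We shall use freely the elementary inequalities
\begin{gather*}
|\En(g,h)|^2\leq\En(g)\En(h),\qquad\En(Qh)\leq\En(h)\leq\|h\|^2,\\
\En(gh)^{1/2}\leq\|g\|_\infty\En(h)^{1/2}+\|h\|_\infty\En(g)^{1/2}.
\end{gather*}
Since $\En(h)$ is the mean conditional variance of $h(X_1)$ given $X_0$, we also have
\begin{equation}
\|Q(gh)-Qg\,Qh\|_1\leq\En(g)^{1/2}\En(h)^{1/2}. \label{condcov}
\end{equation}

For a bounded function $\phi$ define
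\[
m=\E\phi(X_0),\qquad v=Q\phi-m,\qquad w=v+Qv,
\]
and
\[
\Gamma_n(\phi)=\sum_{k=2}^{n-1}\Big(1-\frac kn\Big)c_k(\phi),\qquad c_k(\phi)=\E\big[(\phi(X_0)-m)\overline{(\phi(X_k)-m)}\big].
\]
We have $c_k(\phi)=\int s^k\nu(ds)$, where $\nu$ is the spectral measure of $\phi-m$ for $Q$, a positive measure on $[-1,1]$. Sums of covariances starting from lag two are nonnegative, as was observed in Lemma 4 of Longla et al. (2015). We need a quantitative form of this fact. It is a finite horizon version of the duality bound of Kipnis and Varadhan (1986).

\begin{lemma}
\label{cov}The form $\Gamma_n$ is nonnegative, so $\Gamma_n^{1/2}$ is a seminorm. Moreover $\|v\|^2\leq21\Gamma_n(\phi)$ and, for every $h\in L_2(\pi)$,
\begin{equation}
|\ip wh|^2\leq36\,\Gamma_n(\phi)\big(\En(h)+\|h\|^2/n\big). \label{dual}
\end{equation}
\end{lemma}

\textbf{Proof.} We have $n\Gamma_n(\phi)=\int s^2P(s)\nu(ds)$, where $P(s)=\sum_{j=1}^{n-2}(1+s+\dots+s^{j-1})$. For $-1\leq s\leq0$,
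\[
P(s)=\frac{n-2}{1-s}-\frac{s(1-s^{n-2})}{(1-s)^2}\geq\frac{n}{3(1-s)}.
\]
For $0\leq s\leq1$, the inequality $s^j\leq1/(1+j(1-s))$ gives
\[
P(s)\geq\sum_{j=1}^{n-2}\frac j{1+j(1-s)}\geq\frac{n^2}{9(1+n(1-s))}.
\]
Hence
\[
\int\frac{s^2}{1-s+1/n}\,\nu(ds)\leq9\Gamma_n(\phi).
\]
This proves the positivity, and also the bound on $\|v\|^2=\int s^2\nu(ds)$. By the Cauchy--Schwarz inequality for the positive operator $1-Q^2+1/n$,
\[
|\ip wh|^2\leq\big(\En(h)+\|h\|^2/n\big)\int\frac{s^2(1+s)^2}{1-s^2+1/n}\,\nu(ds).
\]
Since $1-s^2+1/n\geq\frac12(1+s)(1-s+1/n)$, the last integral is at most $36\Gamma_n(\phi)$. $\ \square$

\bigskip

Assume from now on that $|\phi|\leq1$. With $\psi=|1-\phi|$, set
\[
\rho_n(\phi)=\min\Big\{\E[\psi(X_0)\psi(X_1)]+(\E\psi(X_0))^2,\ \ \|\psi\|\,\Gamma_n(\phi)^{1/2}\Big\},
\]
and let $D$ be any number with $D\geq\Gamma_n(\phi)+\rho_n(\phi)$. Then
\begin{equation}
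\|v\|^2+\|(\phi-1)v\|_1+|1-m|\,\|v\|_1\ll D. \label{small}
\end{equation}
For the first expression in the minimum this follows from $|v|\leq Q\psi+\E\psi(X_0)$ and $|1-m|\leq\E\psi(X_0)$. For the second it follows from the Cauchy--Schwarz inequality. In both cases $\|v\|$ is bounded by Lemma \ref{cov}.

Define $u_0=1$ and $u_{k+1}=Q(\phi u_k)$, so that $u_k(X_0)=\E(\prod_{j=1}^k\phi(X_j)\,|\,X_0)$. For independent variables $u_k$ would equal $m^k$. We study the corrected difference
\[
z_k=u_k-m^k(1+v/2).
\]
The correction $v/2$ allows us to include chains that are periodic or nearly so. We have $|v|\leq2$, $|z_k|\leq3$ and $z_0=-v/2$. Substitution in the recursion gives
\begin{equation}
z_{k+1}=Q(\phi z_k)+\sigma_k,\qquad\sigma_k=\tfrac12m^k(w+\chi),\qquad\chi=Q((\phi-1)v)+(1-m)v. \label{rec}
\end{equation}
Since $|\chi|\leq8$, relation (\ref{small}) implies
\begin{equation}
\|\chi\|_1\ll D,\qquad\|\sigma_k\|^2\ll D|m|^k. \label{source}
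\end{equation}
Finally, let
\[
y_k=\|z_k\|^2,\qquad F_k=\En(z_k)+\En(\phi z_k)+\frac{y_k}n+D|m|^k,\qquad T_k=\sum_{j=k}^{2n}F_j.
\]

\begin{lemma}
\label{energy}We have $y_0\ll D$ and, for $0\leq k\leq2n$,
\[
\max_{k\leq j\leq2n}y_j+T_k\ll y_k+D\sum_{j=k}^{2n}|m|^j.
\]
\end{lemma}

\textbf{Proof.} The bound on $y_0$ follows from (\ref{small}). We expand $y_{j+1}$ by means of (\ref{rec}). First, $\|Q(\phi z_j)\|^2\leq y_j-\En(\phi z_j)$. Next, by (\ref{dual}) and (\ref{source}),
\begin{align*}
2|\ip{\sigma_j}{\overline{Q(\phi z_j)}}|&\leq6|m|^jD^{1/2}\big(\En(\phi z_j)+y_j/n\big)^{1/2}+3|m|^j\|\chi\|_1\\
&\leq\tfrac12\big(\En(\phi z_j)+y_j/n\big)+O(D|m|^j).
\end{align*}
Therefore
\[
y_{j+1}+\tfrac12\En(\phi z_j)\leq\Big(1+\frac1{2n}\Big)y_j+O(D|m|^j).
\]
As $(1+1/(2n))^{2n}\leq e$, iteration gives the stated bound for $\max y_j$, and hence for $\sum y_j/n$. Summing the same inequality over $k\leq j\leq2n$ gives it for $\sum\En(\phi z_j)$. For the remaining terms of $T_k$, use $\En(z_k)\leq y_k$ and $\En(z_{j+1})\leq2\En(\phi z_j)+2\|\sigma_j\|^2$. $\ \square$

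\bigskip

We can now give the counterpart of Newman's inequality.

\begin{theorem}
\label{product}For every stationary reversible Markov chain, every $n\geq3$ and every measurable complex function $\phi$ with $|\phi|\leq1$ and mean $m$,
\[
\Big|\E\prod_{k=1}^n\phi(X_k)-m^n\Big|\ll\min\Big(n,\frac1{1-|m|}\Big)\big(\Gamma_n(\phi)+\rho_n(\phi)\big).
\]
\end{theorem}

\textbf{Proof.} Denote the difference inside the modulus by $\Lambda$, and let $n_*=\sum_{k=0}^{2n}|m|^k\geq1$. It is enough to prove $\Lambda\ll n_*D$. By Lemma \ref{energy}, $\max_{j\leq2n}y_j+T_0\ll n_*D$.

Let $L_k=\ip{\phi-m}{u_k}$. Since $\int u_{k+1}d\pi=m\int u_kd\pi+L_k$, we have
\begin{equation}
\Lambda=\sum_{k=0}^{n-1}m^{n-1-k}L_k. \label{Lambda}
\end{equation}
Here $L_0=0$, and $L_k=\ip v{\phi u_{k-1}}$ for $k\geq1$. In particular $|L_k|\leq\|v\|_1$, so $(1-m)\Lambda\ll n_*D$ by (\ref{small}). It remains to prove the same bound for
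\begin{equation}
(1+m)\Lambda=L_{n-1}+\sum_{k=0}^{n-2}m^{n-1-k}(L_k+L_{k+1}). \label{pair}
\end{equation}

Write $\phi u_{k-1}=\phi z_{k-1}+m^{k-1}\phi(1+v/2)$. Since $v$ is centered, $\ip v\phi=\ip v{\phi-1}$ and $\ip{Qv}\phi=\ip vv$. So, by (\ref{small}), the quantities $L_1$, $\ip v{\phi(1+v/2)}$ and $\ip{Qv}{\phi(1+v/2)}$ are all $O(D)$. It follows that
\[
L_{n-1}\ll D+(Dy_{n-2})^{1/2}\ll n_*D.
\]
For $k\geq1$, again by (\ref{small}),
\[
L_{k+1}=\ip v{u_k}+O(D)=\ip{Qv}{\phi u_{k-1}}+O(D).
\]
Hence, by (\ref{dual}),
\[
L_k+L_{k+1}=\ip w{\phi z_{k-1}}+O(D)\ll D+(DF_{k-1})^{1/2}.
\]
By the Cauchy--Schwarz inequality, the sum in (\ref{pair}) is $O(n_*D+(n_*DT_0)^{1/2})=O(n_*D)$. $\ \square$

\bigskip

This gives a limit theorem for triangular arrays in which no moments are required. The limit may be normal, stable, compound Poisson or any other infinitely divisible law.

\begin{corollary}
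\label{array}For each $n$ let $(X_k)$ be a stationary reversible Markov chain, which may depend on $n$, and let $g_n$ be a real measurable function. Assume that the sum of $n$ independent copies of $g_n(X_0)$ converges in distribution to $Z$, and that $n\Gamma_n(e^{itg_n})\rightarrow0$ for every real $t$. Then $\sum_{k=1}^ng_n(X_k)\Rightarrow Z$.
\end{corollary}

\textbf{Proof.} Let $\phi_n=e^{itg_n}$ and let $m_n$ be its mean. By (A2) in the Appendix, $n\|1-\phi_n\|^2=2n(1-\mathrm{Re}\,m_n)$ is bounded. Hence
\[
n\rho_n(\phi_n)\leq\big(n\|1-\phi_n\|^2\big)^{1/2}\big(n\Gamma_n(\phi_n)\big)^{1/2}\rightarrow0.
\]
By Theorem \ref{product}, the characteristic function of the sum at $t$ is $m_n^n+o(1)$. $\ \square$

\section{Proof of Theorem \ref{main}}

We follow the method of Chen (1975), and estimate the error in Stein's identity through its Fourier transform, in the spirit of Tikhomirov (1980). Lemma \ref{energy} alone is not sufficient when $\lambda$ is large. We must also show that $z_k$ decays, although the chain has no spectral gap. This is done in Steps 1 and 2.

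Write $I=1_A$, $N=N_n$ and $q_k=\PP(X_0\in A,X_k\in A)$. From
\[
\var N=np(1-p)+2(n-1)(q_1-p^2)+2n\Gamma_n(I)
\]
we get
\begin{equation}
\Delta=2(n-1)q_1+(n+2)p^2+2n\Gamma_n(I). \label{identity}
\end{equation}
All three terms are nonnegative. In particular $\Delta\geq\lambda p$, and the theorem is trivial if $p>1/4$. We assume $p\leq1/4$ and put
\[
\delta=\Gamma_n(I)+q_1+p^2,\qquad\varepsilon=\delta/p.
\]
By (\ref{identity}), $\varepsilon\lambda=n\delta\leq\Delta$. So it suffices to prove that $d_{TV}(N,\Po(\lambda))\ll\varepsilon\min(1,\lambda)$.

Let $W=QI+Q^2I-2p$. Lemma \ref{cov}, applied to the function $I$, gives
\begin{equation}
q_3\leq q_2=p^2+\|QI-p\|^2\ll\delta,\qquad|\ip Wh|^2\ll\delta\big(\En(h)+\|h\|^2/n\big). \label{W}
\end{equation}

Fix $\zeta\neq1$ on the unit circle, and let $\tau=\zeta-1$ and $\theta=|\tau|\in(0,2]$. We use the notation of Section 2 with
\[
\phi=\zeta^I=1+\tau I,\qquad v=\tau(QI-p),\qquad w=\tau W,\qquad D=\theta^2\delta.
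\]
This value of $D$ is admissible because $\Gamma_n(\phi)=\theta^2\Gamma_n(I)$ and $\rho_n(\phi)\leq\theta^2(q_1+p^2)$. Since $|m|^2=1-p(1-p)\theta^2$, we have $|m|\leq1-p\theta^2/4$. Lemma \ref{energy} and Theorem \ref{product} therefore give
\begin{equation}
T_0+|\Lambda|\ll\varepsilon\min(1,\lambda\theta^2),\qquad T_k\ll y_k+\varepsilon e^{-kp\theta^2/4}\quad(0\leq k\leq2n). \label{T}
\end{equation}
The errors will be measured by
\[
R_k=F_k/\theta+(\delta F_k)^{1/2}.
\]
Note that $F_k\leq2R_k$ and $\theta\delta|m|^k\leq R_k$.

\bigskip

\textbf{Step 1.} We show that
\begin{equation}
\theta^2\En(Iz_k)\leq2F_k,\qquad\theta\|Iz_k\|^2\ll R_k,\qquad\theta py_k\ll R_k+R_{k+1}. \label{step1}
\end{equation}
The first inequality follows from $\tau Iz_k=\phi z_k-z_k$.

For the second, keep in $\frac12\E|\nabla(Iz_k)|^2$ only the event that exactly one of $X_0,X_2$ is in $A$. By symmetry,
\[
\En(Iz_k)\geq\E\big[I(X_0)(1-I(X_2))|z_k(X_0)|^2\big]=\|Iz_k\|^2-\ip{Q^2I}{|Iz_k|^2}.
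\]
As $Q^2I\leq W+2p\leq W+1/2$, this gives
\[
\tfrac12\|Iz_k\|^2\leq\En(Iz_k)+\ip W{|Iz_k|^2}.
\]
Since $|z_k|\leq3$, the function $h=|Iz_k|^2$ satisfies $\En(h)\leq36\En(Iz_k)$ and $\|h\|^2\leq9y_k$. By (\ref{W}) and the first inequality, the right side is $O(F_k/\theta^2+(\delta F_k)^{1/2}/\theta)=O(R_k/\theta)$.

For the third, write
\[
2py_k=\ip I{Q|z_k|^2}+\ip I{Q^2|z_k|^2}-\ip W{|z_k|^2}.
\]
Since $|z_k|=|\phi z_k|$, relations (\ref{condcov}) and (\ref{rec}) bound the first term by
\[
\|IQ(\phi z_k)\|^2+\En(\phi z_k)\leq2\|Iz_{k+1}\|^2+2\|\sigma_k\|^2+F_k.
\]
The second term is $\E[I(X_0)|z_k(X_2)|^2]\leq2\|Iz_k\|^2+4\En(z_k)$. The last one is $O((\delta F_k)^{1/2})$ by (\ref{W}). Together with (\ref{source}), this proves (\ref{step1}).

\bigskip

\textbf{Step 2.} We show that
\begin{equation}
\sum_{k=0}^nR_k\ll\frac\varepsilon\theta\log(1+\lambda\theta^2). \label{step2}
\end{equation}
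The last inequality in (\ref{step1}) plays the role of a weak Poincar\'e inequality (see R\"ockner and Wang, 2001), and it yields polynomial decay.

Let $1\leq k\leq n$ and $\kappa=kp\theta^2$. Choose $j\in[k,2k)$ with the smallest value of $y_j$. Summing that inequality over $[k,2k)$ we obtain
\[
k\theta py_j\ll T_k/\theta+(k\delta T_k)^{1/2},\qquad\text{that is,}\qquad y_j\ll T_k/\kappa+(\varepsilon T_k/\kappa)^{1/2}.
\]
By (\ref{T}), $T_{2k}\leq T_j\ll y_j+\varepsilon e^{-\kappa/4}$ and $T_k\leq T_0\ll\varepsilon$. So the numbers $a_k=kp\theta^2T_k/\varepsilon$ satisfy
\[
a_1\ll1,\qquad a_{2k}\ll1+a_k^{1/2}\quad(1\leq k\leq n).
\]
They are therefore bounded by a universal constant along the powers of two not exceeding $2n$. Since $T_k$ is nonincreasing, $a_k\ll1$ for all $1\leq k\leq n$. Equivalently,
\begin{equation}
(k\delta T_k)^{1/2}\ll\varepsilon/\theta,\qquad1\leq k\leq n. \label{decay}
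\end{equation}

If $\lambda\theta^2\leq1$, then by (\ref{T})
\[
\sum_{k=0}^nR_k\leq T_0/\theta+((n+1)\delta T_0)^{1/2}\ll\varepsilon\lambda\theta,
\]
which is (\ref{step2}). If $\lambda\theta^2>1$, let $k_0=\lceil1/(p\theta^2)\rceil$, so that $k_0\leq n$ and $k_0\leq2/(p\theta^2)$. Cover $[0,n]$ by $[0,k_0)$ and by the blocks $[k,2k)$ with $k=2^ik_0\leq n$, $i\geq0$. By the Cauchy--Schwarz inequality, (\ref{T}) and (\ref{decay}), each block contributes $O(\varepsilon/\theta)$ to $\sum_j(\delta F_j)^{1/2}$. There are $O(\log(1+\lambda\theta^2))$ blocks, and $T_0/\theta\ll\varepsilon/\theta$. This proves (\ref{step2}).

\bigskip

\textbf{Step 3.} Let $\Theta(\zeta)=\E(N\zeta^{N-1})-\lambda\E\zeta^N$. This function would vanish if $N$ were Poisson. We show that
\begin{equation}
\Theta(\zeta)\ll\frac\varepsilon\theta\log(1+\lambda\theta^2). \label{step3}
\end{equation}
In this step $j$ runs over $0,\dots,n-1$, and $k=n-1-j$. By the Markov property and reversibility,
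\[
\E(\zeta^{N-I(X_{j+1})}\,|\,X_{j+1})=(u_ju_k)(X_{j+1}).
\]
Hence
\[
\Theta(\zeta)=\sum_j\ip{I-p\phi}{u_ju_k}=\sum_j\ip{I-p}{u_ju_k}-p\tau\sum_j\ip I{u_ju_k}.
\]
Since $|u_j|\leq|z_j|+2|m|^j$ and $p^2\leq\delta$, relation (\ref{step1}) gives $p\theta\|Iu_j\|^2\ll R_j$. So the second term is $O(\sum_jR_j)$.

In the first term put $h_j=z_jz_k$ and use the pointwise relation
\[
u_ju_k=m^ku_j+m^ju_k-m^{n-1}+h_j+O\big((|m|^j+|m|^k)|v|\big).
\]
We have $\ip{|I-p|}{|v|}\leq\theta(q_1+3p^2)\ll\theta\delta$. Also, $\phi-m=\tau(I-p)$, so $\sum_jm^k\ip{I-p}{u_j}=\Lambda/\tau$ by (\ref{Lambda}). Thus
\begin{equation}
\Theta(\zeta)=\frac{2\Lambda}\tau+\sum_j\ip{I-p}{h_j}+O\Big(\sum_jR_j\Big). \label{Theta}
\end{equation}
In the remaining sum we shall replace $I$ once by $Q^2I$ and once by $QI$, in order to apply (\ref{W}).

Expanding $\nabla(z_jz_k)$ and using the first inequality in (\ref{step1}), we get
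\begin{align}
\ip{Q^2I}{h_j}-\ip I{h_j}&=\E[I(X_0)\nabla z_j\nabla z_k]-\En(Iz_j,z_k)-\En(Iz_k,z_j)\nonumber\\
&\ll(F_j+F_k)/\theta\leq R_j+R_k. \label{two}
\end{align}

Next let $j\leq n-2$, and write $\approx$ for equality up to $O(R_j+R_{j+1}+R_{k-1}+R_k)$. We claim that
\begin{align}
\ip{QI}{h_{j+1}}&\approx\ip I{Q(z_{j+1}\,\phi z_{k-1})}\approx\ip I{Qz_{j+1}\,Q(\phi z_{k-1})}\nonumber\\
&\approx\ip{Iz_k}{Q^2(\phi z_j)}\approx\ip{Iz_k}{\phi z_j}\approx\ip I{h_j}. \label{one}
\end{align}
The first error is at most $\theta\|Iz_{j+1}\|\,\|Iz_{k-1}\|$, the fourth is $|\En(Iz_k,\phi z_j)|$, and the fifth is at most $\theta\|Iz_j\|\,\|Iz_k\|$. These three are controlled by (\ref{step1}). The second error is at most $(F_{j+1}F_{k-1})^{1/2}$ by (\ref{condcov}). For the third, (\ref{rec}) gives
\[
Qz_{j+1}=Q^2(\phi z_j)+Q\sigma_j,\qquad Q(\phi z_{k-1})=z_k-\sigma_{k-1}.
\]
So this error is at most $3\ip{QI}{|\sigma_j|}+3\ip I{|\sigma_{k-1}|}$. For every $i$, by (\ref{source}) and (\ref{W}),
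\[
\ip{I+QI}{|\sigma_i|}\leq|m|^i\big(\theta(q_1+2q_2+q_3+4p^2)+\|\chi\|_1\big)\ll\theta\delta|m|^i\leq R_i.
\]
This proves (\ref{one}).

Two boundary terms, $\ip{QI}{h_0}$ and $\ip I{h_{n-1}}$, are not matched by (\ref{one}). Both contain the factor $z_0=-v/2$, so each has modulus at most
\[
\tfrac32\ip{I+QI}{|v|}\leq\tfrac32\theta(q_1+q_2+2p^2)\ll R_0.
\]
Summing (\ref{two}) and (\ref{one}) over $j$, we conclude that
\[
2\sum_j\ip{I-p}{h_j}=\sum_j\ip W{h_j}+O\Big(\sum_jR_j\Big).
\]
Since $\En(h_j)+\|h_j\|^2/n\ll F_j+F_k$, relation (\ref{W}) gives $\ip W{h_j}\ll R_j+R_k$. Now (\ref{step3}) follows from (\ref{Theta}), (\ref{T}) and (\ref{step2}).

\bigskip

\textbf{Step 4.} For $j\geq0$ let $e_j=(j+1)\PP(N=j+1)-\lambda\PP(N=j)$, so that $\Theta(\zeta)=\sum_je_j\zeta^j$. If $t$ is the principal argument of $\zeta$, then $|t|/2\leq\theta\leq|t|<4$. By Parseval's identity and (\ref{step3}),
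\begin{equation}
\sum_{j\geq0}e_j^2\ll\varepsilon^2\int_0^4\frac{\log^2(1+\lambda t^2)}{t^2}\,dt\ll\varepsilon^2\min(\lambda^2,\lambda^{1/2}). \label{parseval}
\end{equation}

Let $Z$ have the law $\Po(\lambda)$. Let $B$ be a set of nonnegative integers, and let $G$ be the solution of Stein's equation given in (A1) in the Appendix. The numerator of $G(j+1)$ is the covariance of two indicators, and its modulus is at most $\min(\PP(Z\leq j),\PP(Z>j))$. Comparison with a geometric series gives
\[
\PP(Z\leq j)\leq\frac{\lambda\PP(Z=j)}{\lambda-j}\quad(j<\lambda),\qquad\PP(Z>j)\leq\frac{\lambda\PP(Z=j)}{j-\lambda}\quad(j>\lambda).
\]
Hence $|G(j+1)|\leq\min(2(1\vee\lambda)^{-1/2},|j-\lambda|^{-1})$, and so $\sum_{j\geq0}G(j+1)^2\ll(1\vee\lambda)^{-1/2}$. By Stein's equation, the Cauchy--Schwarz inequality and (\ref{parseval}),
\begin{align*}
|\PP(N\in B)-\PP(Z\in B)|&=\Big|\sum_{j\geq0}G(j+1)e_j\Big|\\
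&\ll\varepsilon\,\frac{\min(\lambda,\lambda^{1/4})}{(1\vee\lambda)^{1/4}}=\varepsilon\min(1,\lambda).
\end{align*}
The bound does not depend on $B$, and the theorem is proved. $\ \square$

\section{Proofs of Theorem \ref{iff}, Corollary \ref{kde} and the remarks}

\textbf{Proof of Theorem \ref{iff}.} We write $p=\pi(A_n)$, and $N_k$ for the number of visits to $A_n$ at times $1,\dots,k$. Clearly (c) implies (b), and (b) implies (a). If (d) holds, we apply Theorem \ref{main} to $B_n$. The numbers of visits to $A_n$ and to $B_n$ differ with probability at most $n\pi(A_n\setminus B_n)\rightarrow0$, so (b) follows.

We prove next the lower bound and that (a) implies (c). We use the spectral representation of hitting times of reversible chains (Keilson, 1979). Let $V_k=\PP(N_k=0)$ and $J=1-1_{A_n}$. The operator $JQJ$ is a self-adjoint contraction, so there is a random variable $S_n\in[-1,1]$ with
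\[
V_{k+1}=\ip J{(JQJ)^kJ}=(1-p)\E S_n^k,\qquad k\geq0.
\]
Put $\xi_n=n(1-S_n^2)/2\geq0$. Since $0\leq V_k-V_{k+1}\leq p$, we have $\E\xi_n\leq np/(1-p)$. So $(\xi_n)$ is tight, and every subsequential limit $\xi$ has $\E\xi\leq\mu$. Along such a subsequence, if $k_n/n\rightarrow t>0$, then
\[
V_{k_n}=\E(1-2\xi_n/n)^{\lfloor k_n/2\rfloor}+o(1)\rightarrow\E e^{-t\xi}.
\]
By Jensen's inequality $\E e^{-\xi}\geq e^{-\mu}$, with equality only if $\xi=\mu$ almost surely. This proves the lower bound. It also shows that, under (a), $V_{k_n}\rightarrow e^{-\mu t}$ along the whole sequence.

By reversibility, the second moment of $\PP(N_k=0\,|\,X_0)$ is the probability of no visit at the times $\pm1,\dots,\pm k$. This is at most $V_{2k+1}+p$. Hence, under (a),
\[
\PP(N_{k_n}=0\,|\,X_0)\rightarrow e^{-\mu t}\quad\text{in }L_2.
\]
Let $U$ be a finite union of disjoint bounded intervals of the form $(s,t]$, with total length $|U|$. We apply the Markov property to each interval in turn, beginning with the last. It follows that the probability of having no point in $U$ tends to $e^{-\mu|U|}$. The mean number of points in $(s,t]$ tends to $\mu(t-s)$. So (c) follows from (A3).

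It remains to prove that (b) implies (d). Under (b) the sequence $(N_n)$ is uniformly integrable, because $\E N_n\rightarrow\mu$. For an integer $M\geq1$ let
\[
B_{n,M}=\{x\in A_n:\PP(N_n\geq M\,|\,X_0=x)\leq1/2\}.
\]
By stationarity,
\[
n\pi(A_n\setminus B_{n,M})\leq2n\PP(X_0\in A_n,N_n\geq M)\leq2\E\big(N_n1_{\{N_{2n}\geq M\}}\big).
\]
Let $\eta_M$ be the supremum over $n$ of the right side. Since $\PP(N_{2n}\geq M)\leq2np/M$, we have $\eta_M\rightarrow0$.

Let $N'$ be the number of visits to $B_{n,M}$ at times $1,\dots,n$. The strong Markov property at the $j$th such visit gives
\[
\PP(N'\geq j+M)\leq\tfrac12\PP(N'\geq j),\qquad j\geq1.
\]
So, for fixed $M$, the variables $(N')^2$ are uniformly integrable in $n$. As $N'\leq N_n$, we get $\limsup\E(N')^2\leq\mu+\mu^2$. Also $\liminf\E N'\geq\mu-\eta_M$, and therefore $\limsup\var N'\leq\mu+2\mu\eta_M$. In the other direction, (\ref{identity}) gives $\var N'\geq(1-3p)\E N'$. We obtain (d) with $B_n=B_{n,M_n}$, where $M_n\rightarrow\infty$ slowly enough. $\ \square$

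\bigskip

\textbf{Proof of Corollary \ref{kde}.} Fix real numbers $t_1,\dots,t_d$ and let
\[
g_n=(nb_n)^{-1/2}\sum_{j=1}^dt_jK((x_j-H)/b_n).
\]
For large $n$ the summands have disjoint supports. Moreover $\|g_n\|_\infty\rightarrow0$ and $n\,\var\,g_n(X_0)\rightarrow\sum_jt_j^2f(x_j)\int K^2$. By Lindeberg's theorem, the centered sum of $n$ independent copies of $g_n(X_0)$ is asymptotically normal with this variance. Centering $g_n$ does not change $\Gamma_n(e^{itg_n})$. By Corollary \ref{array} and the Cram\'er--Wold theorem, it is enough to show that $n\Gamma_n(e^{itg_n})\rightarrow0$.

With $\beta_j=tt_j(nb_n)^{-1/2}$ we have, for large $n$,
\[
e^{itg_n}=1+\sum_{j=1}^d\int_0^{K(0)}i\beta_je^{i\beta_jy}\,1_{\{K((x_j-H)/b_n)>y\}}\,dy.
\]
Up to a $\pi$-null set, each set in the integral has the form $A=\{|H-x_j|\leq r\}$ with $r\leq b_n$. For the rectangular kernel only $r=b_n$ occurs. Since $\pi(A)=O(b_n)$, relations (\ref{identity}) and (\ref{cond}) give $n\Gamma_n(1_A)=o(nb_n)$, uniformly over these sets. As $\Gamma_n^{1/2}$ is a continuous seminorm on $L_2(\pi)$ which vanishes on constants,
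\[
\big(n\Gamma_n(e^{itg_n})\big)^{1/2}\leq K(0)\sum_{j=1}^d|\beta_j|\,o\big((nb_n)^{1/2}\big)\rightarrow0.\qquad\square
\]

\bigskip

\textbf{Proof of Remark \ref{sharp}.} Consider the chain which stays in place with probability $a$ and otherwise draws a new state from $\pi$. Let $p=\lambda/n$. Then $c_k(1_A)=a^kp(1-p)$, so $\Delta\rightarrow2a\lambda/(1-a)$. In the limit, the number of draws falling in $A$ has the law $\Po(\lambda(1-a))$, and the holding times are independent and geometric with mean $1/(1-a)$. Hence, for $|\zeta|=1$ and $\tau=\zeta-1$,
\[
\E\zeta^{N_n}\rightarrow\exp\Big(\frac{\lambda(1-a)\tau}{1-a\zeta}\Big)=e^{\lambda\tau+z},\qquad z=\frac{\lambda a\tau^2}{1-a\zeta}.
\]
Choose $|\tau|^2=1/(1\vee\lambda)$. Then $|e^{\lambda\tau}|\geq e^{-1/2}$ and $\frac23a\lambda/(1\vee\lambda)\leq|z|\leq1$, so that $|e^z-1|\geq|z|/4$. The lower bound follows from $2d_{TV}(N_n,\Po(\lambda))\geq|\E\zeta^{N_n}-e^{\lambda\tau}|$.

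For a nonreversible example, let $X_{k+1}=X_k+1$ modulo $2n$, with $X_0$ uniform, and let $A=\{0,1\}$. Then $\lambda=1$ and $\Delta=3/n$, while $\PP(N_n=1)=1/n$ does not tend to $e^{-1}$. $\ \square$

\bigskip

\textbf{Proof of Remark \ref{examples}.} (i) For $A=\{|H-x_j|\leq r\}$ with $r\leq b_n$, we have $q_2=O(b_n^2)$ and $q_1\leq(pq_2)^{1/2}=O(b_n^{3/2})$. Also $c_k(1_A)\leq\min(q_2,\alpha_k)$ for $k\geq2$, by the spectral representation. So, for every $\eta>0$,
\[
\frac{\Gamma_n(1_A)}{b_n}\leq O(\eta)+\frac1\eta\sum_{k>\eta/b_n}k\alpha_k.
\]
We let $n\rightarrow\infty$, then $\eta\rightarrow0$, and use (\ref{identity}).

(ii) We have $r_k=(1+k)^{-a}=\int s^k\nu(ds)$, where $\nu$ is the law of $e^{-\gamma}$ and $\gamma$ has the standard gamma law with shape $a$. Let $(e_i)_{i\geq1}$ be an orthonormal basis of the real space $L_2(\nu)$ with $e_1=1$. Let $X_k=(X_{k,i})_{i\geq1}$ be centered and jointly Gaussian, with
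\[
\E X_{j,i}X_{k,l}=\int s^{|j-k|}e_i(s)e_l(s)\,\nu(ds).
\]
For $j>k$, the projection of $X_{j,i}$ on the past up to time $k$ lies in the closed span of the coordinates of $X_k$. So $(X_k)$ is a stationary reversible Markov chain, and $(X_{k,1})$ has the law of $(Y_k)$.

Write $p=p_n$ and $\ell=\log(1/p)$. By (A4),
\[
\frac\Delta\lambda\leq3p+2p\sum_{k=1}^{n-1}\big(p^{-2r_k/(1+r_k)}-1\big).
\]
The terms with $k\leq\ell^{1/a}$ contribute $O(\ell^{1/a}p^{(1-r_1)/(1+r_1)})$. For the other terms $r_k\ell\leq1$, and they contribute $O(p\ell n^{1-a})$. Both quantities tend to zero, and Theorem \ref{main} applies. $\ \square$

\section{Appendix}

We state here the classical results used above.

\medskip

\textbf{(A1) Stein's equation} (Chen, 1975, Barbour et al., 1992, Lemma 1.1.1). Let $Z$ have the law $\Po(\lambda)$ and let $B$ be a set of nonnegative integers. Define $G(0)=0$ and
\[
G(j+1)=\frac{\PP(Z\in B,Z\leq j)-\PP(Z\in B)\PP(Z\leq j)}{\lambda\PP(Z=j)},\qquad j\geq0.
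\]
Then $\lambda G(j+1)-jG(j)=1_B(j)-\PP(Z\in B)$ for $j\geq0$, and $\sup_j|G(j)|\leq2(1\vee\lambda)^{-1/2}$.

\medskip

\textbf{(A2) Powers of characteristic functions} (Feller, 1971, Section XVII.1). If $m_n$ are characteristic functions and $m_n^n$ converges pointwise to a characteristic function, then $n(m_n(t)-1)$ has a finite limit for every $t$.

\medskip

\textbf{(A3) Convergence to a Poisson process} (Kallenberg, 1973). Let $\Xi_n$ be point processes on $\mathbb{R}$. Assume that $\E\Xi_n((s,t])\rightarrow\mu(t-s)$ for all $s<t$, and that $\PP(\Xi_n(U)=0)\rightarrow e^{-\mu|U|}$ for every finite union $U$ of such intervals. Then $\Xi_n$ converges in distribution to the Poisson process with intensity $\mu$.

\medskip

\textbf{(A4) Gaussian hypercontractivity} (Nelson, 1973). If $Y,Y'$ are jointly Gaussian standard variables with correlation $r\in[0,1]$, then $\PP(Y\in A,Y'\in A)\leq\PP(Y\in A)^{2/(1+r)}$ for every Borel set $A$.

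\end{document}
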